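# Two Orthogonalizations Suffice: The Polar-Call Complexity of Muon's Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

On the quadratic that arises from in-context linear regression, Muon converges at a rate independent of the condition number $\kappa$, and it computes a polar factor at every step. We ask how many of these polar factors are needed. We consider all methods that start from zero and form linear combinations of gradients and at most $m$ exact polar factors. The optimal number of gradients for relative operator error $\varepsilon$ is $\Theta(\kappa^{1/2}\log\frac1\varepsilon)$ for $m=0$ and $\Theta(\kappa^{1/4}\log\frac1\varepsilon)$ for $m=1$. For $m=2$ it is bounded in $\kappa$, with worst case $\Theta(\varepsilon^{-3/2}\log\frac1\varepsilon)$. Further polar factors improve the dependence on accuracy: for fixed $m\ge2$, the optimal exponent of $1/\varepsilon$ lies between $\frac{3}{4(m-1)}$ and $\frac{3}{2(m-1)}$. It equals the larger value when the polar factors are computed first.

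## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum, and it has been used to train large language models (Liu et al., 2025). The polar factor is its main extra cost, and some recent schemes use it sparingly. Khaled et al. (2025) orthogonalize the full matrix only periodically, and Shen et al. (2026) leave Muon after an initial phase. This paper determines how much preconditioning a limited number of orthogonalizations can provide, in a model where Muon's advantage is provable.

### 1.1 The in-context quadratic and prior theory

For a covariance $S\succ0$, consider

$$f(Q)=\tfrac12\operatorname{tr}\big((SQ-I)S(SQ-I)^\top\big),\qquad \nabla f(Q)=S^2QS-S^2. \tag{1}$$

The minimizer is $S^{-1}$, and the Hessian has condition number $\kappa(S)^3$. Starting from $Q_0=M_{-1}=0$, Muon iterates

$$M_t=\mu M_{t-1}+\nabla f(Q_t),\qquad Q_{t+1}=Q_t-\eta_t\operatorname{msign}(M_t),$$

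where $\operatorname{msign}(Z)=Z(Z^\top Z)^{\dagger/2}$. With geometrically decaying stepsizes, it reaches

$$\|Q-S^{-1}\|\le\varepsilon\|S^{-1}\| \tag{2}$$

in $O_\mu(\log\frac1\varepsilon)$ steps for every $S$. Ma et al. (2026) proved this without momentum, and Anonymous (2026, Theorem 3) proved it for every fixed $\mu<1$. The latter paper also gives a square-root lower bound for coordinatewise methods from a specially chosen initialization. These results compare orthogonalizing at every step with never orthogonalizing.

### 1.2 This paper: counting orthogonalizations

We count gradients and polar factors separately.

- *Condition number.* One polar factor lowers the optimal exponent of $\kappa$ from $1/2$ to exactly $1/4$. Two are necessary and sufficient to remove $\kappa$, and Muon's first two directions will serve (Theorem 1).
- *Accuracy.* With a fixed budget $m\ge2$, the best $\kappa$-free complexity is $(1/\varepsilon)^{\Theta(1/m)}$. No fixed budget retains Muon's logarithmic dependence on $\varepsilon$ (Theorem 2).

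| Polar factors | Gradients | Source |
|---|---|---|
| $0$ | $\Theta(\kappa^{1/2}\log\frac1\varepsilon)$ | classical |
| $1$ | $\Theta(\kappa^{1/4}\log\frac1\varepsilon)$ | Theorem 1 |
| $2$ | $\Theta(\varepsilon^{-3/2}\log\frac1\varepsilon)$ | Theorem 1 |
| fixed $m\ge2$, computed first | $\widetilde\Theta(\varepsilon^{-3/(2m-2)})$ | Theorem 2 |
| fixed $m\ge2$, at any times | $\widetilde\Omega(\varepsilon^{-3/(4m-4)})$ and $\widetilde O(\varepsilon^{-3/(2m-2)})$ | Theorem 2 |
| one per step | $O_\mu(\log\frac1\varepsilon)$ | Anonymous (2026) |

*Table 1: Cost of reaching (2) from zero. From the third row on, the bounds are worst cases over all $\kappa$.*

Appendix A discusses other work and credits the analytic tools.

### 1.3 Notation

For a matrix, $\|\cdot\|$ is the spectral norm. For $E\subset\mathbb R$, $|E|$ is Lebesgue measure. We write $\vartheta=x\,\frac{d}{dx}$. The constant $C$ may change between lines. It is universal except in Appendix E, where it may depend on $m$. A tilde hides powers of $\log(1/\varepsilon)$.

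## 2 Main results: two trade-offs

A *run* maintains a linear space of matrices, initially $\{0\}$, and enlarges it by two operations:

- a *gradient call* picks $Q$ in the space and adjoins $\nabla f(Q)$;
- a *polar call* picks $Z$ in the space and adjoins $\operatorname{msign}(Z)$.

The output is any element of the final space. The scalar coefficients may depend on $S$ in any way. Gradient descent, accelerated methods and conjugate gradients produce runs with no polar calls. Muon with any stepsizes, momentum and weight decay also produces runs, as does any alternation of these methods.

For $1<\kappa\le\infty$, let $N_m(\kappa,\varepsilon)$ be the least $T$ with the following property. For every $S$ of any dimension with $\kappa(S)^3\le\kappa$, some run with at most $T$ gradient calls and $m$ polar calls achieves (2).

Our upper bounds use coefficients that depend only on $\|S^{-1}\|$, $\kappa$, $\varepsilon$ and $m$.

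### 2.1 Dependence on the condition number

#### 2.1.1 Optimal rates

**Theorem 1.** *There is a universal $\varepsilon_0>0$ such that, for $64\le\kappa<\infty$ and $0<\varepsilon\le\varepsilon_0$,*

$$N_0(\kappa,\varepsilon)=\Theta\big(\kappa^{1/2}\log\tfrac1\varepsilon\big),\qquad N_1(\kappa,\varepsilon)=\Theta\big(\kappa^{1/4}\log\tfrac1\varepsilon\big),\qquad N_2(\infty,\varepsilon)=\Theta\big(\varepsilon^{-3/2}\log\tfrac1\varepsilon\big).$$

*The implied constants are universal.*

The upper bounds are proved in Appendix B and the lower bounds in Appendices C and D.

#### 2.1.2 Comparisons with other optimizers

The first rate is the usual barrier for gradient-span methods. A single Muon step breaks it, although that step only produces $\operatorname{msign}(\nabla f(0))=-I$. The lower bound shows that no other use of the one polar call is better, whatever its timing or argument.

The rate $\kappa^{1/4}$ is consistent with the square-root lower bound of Anonymous (2026, Theorem 4), which uses a different starting point.

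#### 2.1.3 Intuition

Everything in a run commutes with $S$, and a gradient call multiplies by $S^3$. Gradients alone therefore generate $S^2,S^5,S^8,\dots$. The identity starts a second chain, $I,S^3,S^6,\dots$.

In the variable $x=s^3$, where $s$ is an eigenvalue of $S$, the residual $I-SQ$ can now use the exponents $\frac13,\frac43,\dots$ as well as $1,2,\dots$. Heuristically, combinations of powers $x^\lambda$ on $[0,1]$ resolve scales down to $\exp(-2\sum1/\lambda)$. This is about $n^{-2}$ for one chain of length $n$, and $n^{-4}$ for two.

A second polar call yields a spectral projector. It can discard all eigenvalues above $\lambda_{\min}(S)/\varepsilon$, where zero is already an accurate answer. The remaining problem has Hessian condition number at most $\varepsilon^{-3}$.

### 2.2 Dependence on the accuracy

Call a run with budget $m$ *front-loaded* if all its polar calls precede its $(m+1)$-st gradient call. An example is $m$ steps of Muon followed by any gradient-span method. Define $N_m^{\rm front}$ like $N_m$, using only such runs.

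**Theorem 2.** *Fix $m\ge2$. There are $C_m,\varepsilon_m>0$ such that the following hold.*

*(a) For $0<\varepsilon\le1/2$,*
$$N_m(\infty,\varepsilon)\le N_m^{\rm front}(\infty,\varepsilon)\le Cm\,\varepsilon^{-\frac{3}{2(m-1)}}\log\tfrac1\varepsilon.$$

*(b) For $0<\varepsilon\le\varepsilon_m$,*
$$N_m^{\rm front}(\infty,\varepsilon)\ge\varepsilon^{-\frac{3}{2(m-1)}}\big(\log\tfrac1\varepsilon\big)^{-C_m}.$$

*(c) For $0<\varepsilon\le\varepsilon_m$,*
$$N_m(\infty,\varepsilon)\ge\varepsilon^{-\frac{3}{4(m-1)}}\big(\log\tfrac1\varepsilon\big)^{-C_m}.$$

**Intuition.** The upper bound cuts the relevant spectrum into $m-1$ bands. One might hope for an exponent of order $2^{-m}$, since $m$ sign matrices distinguish exponentially many parts of the spectrum. However, the polynomials applied on those parts lie in a space of dimension at most $m$. The lower bounds show that this dimension governs the rate.

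Part (c) is the hardest, because late polar calls can interleave the parts very finely. We handle this with a Wronskian, which is small wherever any one of the polynomials is small. See Appendices B and E.

## 3 Discussion

On (1), independence of the condition number costs two orthogonalizations. Repeated orthogonalization is what makes the cost logarithmic in the accuracy.

These are oracle bounds in exact arithmetic and from the zero initialization. The constructions rely on cancellation and exact spectral projections, and we make no claim of numerical stability. The lower bounds do not cover entrywise nonlinearities or general matrix products. They also do not transfer to matrix factorization, whose gradient satisfies $\nabla f(2Z)-2\nabla f(Z)=6ZZ^\top Z$ and so already supplies the Newton–Schulz cubic.

For $m\ge3$ and arbitrary interleaving, a factor of two in the exponent remains open. We conjecture that the exponent in Theorem 2(a) is optimal.

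## A Additional related work

Kim and Oh (2026) and Huang (2026) ask how accurately each polar factor must be computed, whereas we count exact ones. Gonon et al. (2026) and Paquette et al. (2026) analyze Muon on quadratics with an orthogonalization at every step. Counting two oracles separately is familiar from gradient sliding (Lan, 2016). We know of no earlier bounds for a limited budget of polar calls on (1).

The contour integral in Lemma 2 adapts the one for Müntz–Legendre polynomials (Borwein and Erdélyi, 1995). Lemma 3 is a classical inequality from $\cos\pi\rho$ theory (Kjellberg, 1963; Barry, 1964), reproved in the form we need. The use of Wronskians and logarithmic derivatives follows Nevanlinna and Cartan.

Lemma 5 is a direct consequence of a theorem of Karp and Purbhoo (2023). Eremenko and Zhang (2026) previously used that theorem to estimate minors through the zeros of a Wronskian. The minimization over flags in Appendix E.4 is in the spirit of Harder–Narasimhan filtrations.

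## B Scalar reduction and upper bounds

Rescaling $S$ changes neither the available spaces nor the attainable relative error. We therefore assume $\lambda_{\min}(S)=1$.

### B.1 Reduction to polynomial branches

**Lemma 1 (Scalar reduction).** *If $N_m(\kappa,\varepsilon)\le T$, there are real polynomials $p_0,\dots,p_m$ of degree at most $T$ with the following property. For each real $x\in[1,\kappa]$, some $\sigma\in\{0,\pm1\}^m$, with $\sigma_1\ne0$ if $m\ge1$, satisfies*

$$\Big|x^{2/3}p_0(x)+\sum_{j=1}^m\sigma_jp_j(x)-x^{-1/3}\Big|\le\varepsilon. \tag{3}$$

*If $N_m^{\rm front}(\kappa,\varepsilon)\le T$, then $\sigma$ can be chosen piecewise constant, with a number of intervals bounded in terms of $m$.*

*Proof.* Fix the coefficients of a run and execute it on the scalar covariance $s=x^{1/3}$. A gradient call sends $q$ to $xq-x^{2/3}$, and the $j$-th polar call returns a sign function $\sigma_j(x)$. By induction, the output is $q_{\sigma(x)}(x)$, where
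$$q_\sigma=x^{2/3}p_0+\sum_j\sigma_jp_j$$
and all degrees are at most $T$. On a diagonal $S$, the run performs this computation at each eigenvalue.

The first polar argument has the form $x^{2/3}p(x)$. After deleting void calls and padding with unused signs, we may assume $p\not\equiv0$.

Choose increasing finite sets $F_n\ni1$ whose union $F$ is dense in $[1,\kappa]$. For each $n$, take a successful run for a diagonal $S$ such that $S^3$ has spectrum $F_n$. Each $q_\sigma^{(n)}$ is a polynomial in $s$ of bounded degree. Pass to a subsequence along which:

- each $q_\sigma^{(n)}$ either converges, or tends to infinity in norm and converges after normalization;
- $p^{(n)}$ converges after normalization;
- $\sigma^{(n)}(x)$ is eventually constant for every $x\in F$.

Remove from $F$ the finitely many zeros of the normalized limits. At each remaining point, the eventual sign vector has $\sigma_1\neq0$ and indexes a convergent branch.

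The exponents of $s$ in the two parts of $q_\sigma$ lie in different classes modulo 3. Hence $p_0^{(n)}$ converges, and the linear maps $\sigma\mapsto\sum_j\sigma_jp_j^{(n)}$ converge on the span of the convergent sign vectors. Extend the limit linearly to $\mathbb R^m$. This gives (3) on a dense set, and hence everywhere by continuity.

In a front-loaded run, each polar argument is a polynomial in $s$ of degree at most $3m+2$ wherever the earlier signs are constant. The number of changes of $\sigma^{(n)}$ is therefore bounded in terms of $m$, and this bound passes to the limit. ∎

### B.2 Müntz filters

Put $\Lambda_0=\{1,2,\dots,n\}$ and $\Lambda_1=\{\frac13,\frac43,\dots,n-\frac23\}$.

**Lemma 2 (Filters).** *Let $\Lambda$ be a union of $j\in\{1,2\}$ of these two sets. Let $K\ge1$, $0<\varepsilon\le1/2$, $\gamma=\lceil\log_2(2/\varepsilon)\rceil$ and $n=\lceil2\gamma K^{1/(2j)}\rceil$. For every $x_0>0$, there is a real function $r(x)=1+\sum_{\lambda\in\Lambda}c_\lambda x^\lambda$ with $|r|\le\varepsilon$ on $[x_0,Kx_0]$.*

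*Proof.* Rescale the interval to $[1/K,1]$. With $\lambda_0=\min\Lambda$, define

$$R(z)=\frac{\lambda_0}{z(z+\lambda_0)}\prod_{\lambda\ne\lambda_0}\frac{\lambda(\lambda+\gamma-z)}{(\lambda+\gamma)(\lambda+z)},\qquad r(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=\gamma/2}R(z)x^{-z}\,dz.$$

Since $R(z)=O(|z|^{-2})$, the contour can be closed to the left when $0<x\le1$. The residue at $0$ is $1$, and the residue at $-\lambda$ is a real multiple of $x^\lambda$. So $r$ has the required form.

On the line of integration, $|\lambda+\gamma-z|=|\lambda+z|$ and $|z+\lambda_0|\ge|z|$. Using $\lambda_0\le\gamma$, we obtain

$$|r(x)|\le K^{\gamma/2}\frac{\lambda_0}{\gamma}\prod_{\lambda\ne\lambda_0}\frac{\lambda}{\lambda+\gamma}\le2K^{\gamma/2}\binom{n+\gamma}{\gamma}^{-j}\le2\Big(\frac{\gamma K^{1/(2j)}}{n}\Big)^{j\gamma}\le\varepsilon.\qquad∎$$

### B.3 Upper bounds in Theorems 1 and 2

If $Z$ is a function of $S$, then $S^3Z=\nabla f(Z)-\nabla f(0)$. Each multiplication by $S^3$ thus costs one gradient call.

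**Zero or one polar call.** Take the filter for $[1,\kappa]$ and output
$$Q=S^{-1}\big(I-r(S^3)\big)=-\sum_\lambda c_\lambda S^{3\lambda-1}.$$
This satisfies (2). For $\Lambda=\Lambda_0$, it requires $n$ gradient calls. For $\Lambda=\Lambda_0\cup\Lambda_1$, it requires the polar call $I=\operatorname{msign}(S^2)$ and at most $2n$ gradient calls. Lemma 2 gives the first two upper bounds in Theorem 1.

**At least two polar calls.** Compute $S^2$, $I$ and $S^3$, and set $\tau_i=\varepsilon^{-i/(m-1)}$. Put $P_0=0$ and

$$P_i=\tfrac12\big(I-\operatorname{msign}(S^3-\tau_iS^2)\big),\qquad1\le i\le m-1.$$

The matrices $P_i-P_{i-1}$ and $I-P_{m-1}$ are positive semidefinite and sum to $I$. They are supported on the eigenvalues in $[\tau_{i-1},\tau_i]$ and $[1/\varepsilon,\infty)$, respectively.

Let $r_i$ be the $\Lambda_1$-filter for $[\tau_{i-1}^3,\tau_i^3]$, and output
$$Q=\sum_{i=1}^{m-1}(P_i-P_{i-1})\,S^{-1}\big(I-r_i(S^3)\big).$$
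At each eigenvalue, the error is a convex combination of numbers of modulus at most $\varepsilon$. Each $S^{-1}(I-r_i(S^3))$ is a polynomial in $S^3$ of degree $O(\varepsilon^{-3/(2(m-1))}\log\frac1\varepsilon)$. This proves Theorem 2(a) and the last upper bound in Theorem 1.

For $m=2$, Muon with $\eta_0=(1+\mu)\varepsilon$ has $M_0=-S^2$ and $M_1=\eta_0(S^3-\tau_1S^2)$. Its first two directions are therefore the polar factors used above, up to sign.

## C Lower bounds for zero and two polar calls

By Chebyshev's formula (see Meinardus, 1967), the least uniform error in approximating $1/x$ on $[1,K]$ by a polynomial of degree at most $n$ is

$$\frac{K-1}{2K}\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^n. \tag{4}$$

For $m=0$, (3) gives $|p_0(x)-1/x|\le\varepsilon$ on $[1,\kappa]$. The lower bound on $N_0$ follows.

Now let $\kappa=\infty$ and $m\ge2$. Some $\sigma^*$ satisfies (3) on an unbounded set. Its branch is a polynomial in $x^{1/3}$, so it must be a constant of modulus at most $\varepsilon$. In particular, $p_0=0$.

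Replace each $\sigma$ by $\sigma-\sigma_1\sigma_1^*\sigma^*$, whose first coordinate vanishes. For $v=(v_2,\dots,v_m)$, write $b_v=\sum_{j\ge2}v_jp_j$. Then

$$\min_{v\in\{0,\pm1,\pm2\}^{m-1}}|b_v(x)-x^{-1/3}|\le2\varepsilon\qquad(x\ge1). \tag{5}$$

Take $m=2$ and $K=(8\varepsilon)^{-3}$. On $[1,K]$, the continuous function $x^{1/3}p_2(x)$ takes values in the four disjoint intervals $v^{-1}[\frac34,\frac54]$, where $v=\pm1,\pm2$. Hence a single $v$ satisfies (5) throughout $[1,K]$.

It follows that $|b_v^3-1/x|\le10\varepsilon$ on $[1,K]$. Applying (4) with $n=3T$ gives $T=\Omega(\varepsilon^{-3/2}\log\frac1\varepsilon)$. ∎

## D Lower bound for one polar call

**Proof route.** We compare the two parts of the residual with their Wronskian. Accuracy makes the Wronskian small on the positive axis, while the branching of $x^{1/3}$ makes it large somewhere on each circle. A minimum-modulus inequality turns this contrast into growth. The exponent $1/4$ comes from $\cos^2(\pi/4)=1/2$.

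### D.1 A minimum-modulus inequality

Let $P(x)=c_0x^\theta\prod_l(x-z_l)$, where $\theta\ge0$ and $c_0,z_l\ne0$. Let $A_P(t)$ and $B_P(t)$ be the minimum and maximum of $\log|P|$ on the circle $|x|=e^t$. Define

$$A_P^\#(t)=\log|c_0|+\theta t+\sum_l\log\big|e^t-|z_l|\big|,\qquad B_P^\#(t)=\log|c_0|+\theta t+\sum_l\log(e^t+|z_l|).$$

Then $A_P^\#\le A_P\le B_P\le B_P^\#$. The function $B_P$ is nondecreasing, with slope at most the degree of $P$. We also use the forward average
$$\mathcal E_\alpha h(y)=\alpha\int_y^\infty e^{-\alpha(t-y)}h(t)\,dt.$$

**Lemma 3 (Kjellberg–Barry).** *For $0<\alpha\le1/2$ and $c=\cos\pi\alpha$,*
$$\mathcal E_\alpha[A_P-cB_P](y)\ge(1-c)B_P^\#(y).$$

*Proof.* Evaluating $|P(z)P(-z)|$ at a point of minimum modulus gives $A_P+B_P\ge A_P^\#+B_P^\#$. Together with $B_P\le B_P^\#$, this yields $A_P-cB_P\ge A_P^\#-cB_P^\#$.

The remaining inequality is additive over factors, and it is clear for $c_0x^\theta$. After rescaling a linear factor, it suffices to show that

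$$h(x)=\int_x^\infty\frac{\log|1-u|-c\log(1+u)}{u^{1+\alpha}}\,du-\frac{1-c}{\alpha}\,\frac{\log(1+x)}{x^\alpha}\ge0.$$

The integrals of $u^{-1-\alpha}\log|1-u|$ and $u^{-1-\alpha}\log(1+u)$ over $(0,\infty)$ are $\frac\pi\alpha\cot\pi\alpha$ and $\frac\pi\alpha\csc\pi\alpha$. Hence $h(0+)=h(\infty)=0$. Moreover,
$$x^{1+\alpha}h'(x)=\log\Big|\frac{1+x}{1-x}\Big|-\frac{1-c}{\alpha}\,\frac{x}{1+x}.$$
This is positive on $(0,1)$ because $(1-c)/\alpha\le2$, and it is decreasing on $(1,\infty)$. So $h$ first increases and then decreases, which gives $h\ge0$. ∎

### D.2 Two Wronskian estimates

Apply Lemma 1 with $m=1$ and $T\ge1$, and put $L=\log\kappa>4$. Add $\pm\varepsilon$ to $p_1$ so that $|p_1(0)|\ge\varepsilon$. Define

$$a=\frac{1-xp_0}{\varepsilon},\qquad g=\frac{x^{1/3}p_1}{\varepsilon},\qquad r_\pm=a\pm g,\qquad w=a\,\vartheta g-g\,\vartheta a.$$

By (3),
$$\min_\pm|r_\pm(e^t)|\le2e^{t/3}\qquad(0\le t\le L). \tag{6}$$

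The function $w/x^{1/3}$ is a polynomial whose constant term has modulus at least $1/(3\varepsilon)$. For $t\ge0$, we therefore have $B_a\ge\log\frac1\varepsilon$ and $B_g,B_w\ge0$.

**Branching.** For $t\in[0,L]$, we claim that
$$\max\{A_a,A_g\}\le\tfrac12B_w+t/3+C. \tag{7}$$

The bound on $A_a$ is immediate if $|a(e^t)|\le4e^{t/3}$ or if $a$ vanishes on the circle. Otherwise, (6) gives $|g/a|\ge1/2$ at $e^t$. Continuing $g/a$ once around the circle multiplies it by $e^{2\pi i/3}$, so its value changes by at least $\sqrt3/2$. Since $\vartheta(g/a)=w/a^2$,
$$\sqrt3/2\le2\pi e^{B_w-2A_a}.$$
The same argument with $a/g$ bounds $A_g$.

**Accuracy.** Regard $F=agr_+r_-$ as a polynomial in $s=x^{1/3}$. Let $\zeta$ range over its zeros, with multiplicity, and put
$$D(t)=\sum_\zeta\frac{e^{t/3}}{|e^{t/3}-\zeta|}.$$
For either choice $r=r_\pm$,
$$|w|=|ar|\,\Big|\frac{\vartheta r}r-\frac{\vartheta a}a\Big|=|gr|\,\Big|\frac{\vartheta r}r-\frac{\vartheta g}g\Big|.$$
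At $x=e^t$, each difference of logarithmic derivatives is at most $D(t)$ in modulus. Hence (6) gives, for almost every $t\in[0,L]$,
$$A_w\le\tfrac12(B_a+B_g)+t/3+C+\log^+D. \tag{8}$$

**Combining the estimates.** Set $c=1/\sqrt2$ and
$$A=\tfrac12(A_a+A_g)+cA_w,\qquad B=\tfrac12(B_a+B_g)+cB_w.$$
By (7) and (8), almost everywhere on $[0,L]$,
$$A-cB=\tfrac12(A_a+A_g-B_w)+c\big(A_w-\tfrac12(B_a+B_g)\big)\le C(1+t)+\log^+D.$$
For $t>L$, we use $A-cB\le(1-c)\big(B(L)+CT(t-L)\big)$. Applying Lemma 3 to $a$, $g$ and $w$ with $\alpha=1/4$ gives, for $0\le y\le L$,

$$B(y)\le e^{-(L-y)/4}\big(B(L)+CT\big)+C(1+y)+C\,\mathcal E_{1/4}[\log^+D](y). \tag{9}$$

### D.3 Iteration lower bound

We first control the last term of (9). Suppose that $N\ge2$ and that $F$ has at most $N\rho^{3/4}$ zeros in $|s|\le\rho e^{y/3}$, for every $\rho\ge1$. Then
$$\mathcal E_{1/4}[\log^+D](y)\le C\log N. \tag{10}$$

To prove this, consider the block $2^k\le e^{(t-y)/3}\le2^{k+1}$. Summing over dyadic annuli shows that the zeros with $|\zeta|>2^{k+2}e^{y/3}$ contribute at most $CN2^{3k/4}$ to $D$. There are at most $CN2^{3k/4}$ other zeros, and the square root of each of their terms has bounded mean on the block.

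Thus $D^{1/2}$ has mean at most $CN2^{3k/4}$ on the block. By Jensen's inequality, $\log^+D$ has mean at most $C(k+\log N)$ there. The density of $\mathcal E_{1/4}$ on the block is at most $2^{-3k/4}$, so summing over $k$ proves (10).

Use (9) and (10) with $y=L-4$ and $N=CT$. Since $B(L)\le B(L-4)+CT$, we obtain $B(L)\le C(T+L)$.

Next, let $y\ge0$ maximize $e^{-t/4}B(t)$ over $t\ge0$. We claim that
$$e^{-y/4}B(y)\le C(T+L)e^{-L/4}. \tag{11}$$
For $y\ge L$, this follows from the bound on $B(L)$ and the slope bound.

Suppose $y<L$. Maximality gives $B(t)\le B(y)e^{(t-y)/4}$ for all $t\ge0$. As $B(0)\ge1$, it also gives $y\le4\log B(y)$.

The polynomial $F(s)/s$ has modulus at least $1$ at zero, and log-modulus at most $CB(t)$ on $|s|=e^{t/3}$. By Jensen's formula, $F$ has at most $CB(t+3)$ zeros in $|s|\le e^{t/3}$. So (10) applies with $N=CB(y)$, and (9) becomes
$$B(y)\le C(T+L)e^{-(L-y)/4}+C+C\log B(y).$$
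Since $B(y)\ge\log(1/\varepsilon_0)$, the last two terms can be absorbed when $\varepsilon_0$ is small. This proves (11).

Finally,
$$\log\tfrac1\varepsilon\le B(0)\le e^{-y/4}B(y)\le CT\kappa^{-1/4}+C.$$
Decreasing $\varepsilon_0$ once more completes the proof of Theorem 1. ∎

## E Lower bounds for a fixed budget (proof of Theorem 2(b) and (c))

**Proof route.** A polynomial that stays bounded on a long part of the positive axis must grow off the axis. We define potentials that record this growth once per dimension, however many branches there are. Throughout, $\varepsilon$ is small in terms of $m$.

### E.1 Growth of a single branch

Start from (5), and put $L=3\log\frac1{6\varepsilon}$ and $n=\max\{T,m\}$. We may assume $n\le e^L$, since otherwise both claims hold. For a polynomial $P=\sum_iP_ix^i$, define $\|P\|_t^2=\sum_i|P_i|^2e^{2it}$. If $\deg P\le n$, then
$$0\le B_P(t)-\log\|P\|_t\le L.$$

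We first make the map $v\mapsto b_v$ quantitatively injective. Let $H$ be the square matrix sending $v$ to the first $m-1$ coefficients of $b_v$. Write $H=O(H^\top H)^{1/2}$ with $O$ orthogonal, and replace $H$ by $H+e^{-mL}O$. Then
$$\|b_v\|_t\ge e^{-mL}\|v\|_2\qquad(t\ge0,\ v\in\mathbb R^{m-1}). \tag{12}$$

On $[1,e^L]$, this changes each branch in (5) by at most $2me^{-2L}\le\varepsilon$. Hence $[0,L]$ is covered by the sets
$$E_v=\{t\in[0,L]:|1-e^{t/3}b_v(e^t)|\le\tfrac12\},\qquad v\in\{0,\pm1,\pm2\}^{m-1}.$$
For $t\in E_v$, we have $|b_v(e^t)|\le2$. Put $\mathcal F=\{v:|E_v|\ge1\}$, $V=\operatorname{span}\mathcal F$ and $k=\dim V\le m-1$. Abbreviate $B_v=B_{b_v}$.

We use Beurling's inequality (Beurling, 1933, p. 96), as stated by Rippon and Stallard (2012, eq. (2.2)). Let $\phi$ be entire, with maximum modulus $M(r)$. Let $0\le r_1<r_2$ and $0<\nu<M(r_1)$. If the minimum modulus of $\phi$ is at most $\nu$ for all radii in $E\subset(r_1,r_2)$, then
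$$\log\frac{M(r_2)}\nu\ge\frac12\exp\Big(\frac12\int_E\frac{dr}r\Big)\log\frac{M(r_1)}\nu. \tag{13}$$

**Lemma 4 (Branch bounds).** *Let $v\in\mathcal F$.*

*(i) $B_v(t)\le Cn(1+t)$ for $t\ge0$.*

*(ii) If $t\le L$ and $|E_v\cap[0,t]|\ge20\log L$, then $B_v(t)\ge L^3$.*

*Proof.* Each nonzero root of $b_v$ contributes $\int_{\mathbb R}\log\coth(|t|/2)\,dt=\pi^2/2$ to $\int_{\mathbb R}(B^\#_{b_v}-A^\#_{b_v})$. On $E_v$, the integrand is at least $B_v(0)-\log2$. So $B_v(0)\le Cn$, and (i) follows from the slope bound.

For (ii), apply (13) to $\phi(s)=1-sb_v(s^3)$, with $r_1=0$, $r_2=e^{t/3}$ and $\nu=1/2$. This gives
$$\log\big(2+2e^{t/3+B_v(t)}\big)\ge\tfrac12L^{10/3}\log2,$$
which implies (ii) for large $L$. ∎

### E.2 Front-loaded runs

Put $\beta_v=\max\{B_v,1\}$. Let $\Pi(t)$ be the minimum of $\prod_u\beta_u(t)$ over all bases of $V$ contained in $\mathcal F$. This function is nondecreasing. We claim that, whenever $[t_0,t_1]\subset E_v$,
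$$\Pi(t_0)\le CL^{10}e^{-(t_1-t_0)/2}\,\Pi(t_1). \tag{14}$$

This is trivial if $t_1-t_0\le20\log L$. Otherwise $v\in\mathcal F$. Apply Lemma 4(ii) at $t_0+20\log L$, and then apply (13) to $b_v$ with $\nu=2$. We get
$$\beta_v(t_0)\le4L^{10}e^{-(t_1-t_0)/2}\beta_v(t_1).$$

Expand $v$ in a basis that is optimal at $t_1$. Among the basis vectors with nonzero coefficient, let $u$ maximize $\beta_u(t_1)$. The coefficients are bounded in terms of $m$, so $\beta_v(t_1)\le C\beta_u(t_1)$. Exchanging $u$ for $v$ gives a basis, and evaluating it at $t_0$ proves (14).

By Lemma 1, $[0,L]$ splits into at most $C$ such intervals. Multiplying (14) over them and using Lemma 4(i),
$$e^{L/2}\le L^C\,\Pi(L)\le L^C(CnL)^{m-1}.$$
This proves Theorem 2(b). ∎

### E.3 A growth inequality for subspaces

For arbitrary runs, the number of intervals is not bounded in terms of $m$. We therefore replace single branches by subspaces.

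Let $f_1,\dots,f_j$ be linearly independent polynomials. For $J=\{i_1<\dots<i_j\}$, let $c_J$ be the corresponding minor of their coefficient matrix, and put $\Sigma J=\sum_a i_a$.

**Lemma 5 (Wronskian majorization).** *If $w=\det(\vartheta^{a-1}f_b)_{a,b\le j}$, then $\log|c_J|+t\,\Sigma J\le B_w^\#(t)$ for all $J$ and $t$.*

*Proof.* We have $w=x^{j(j-1)/2}\operatorname{Wr}$, where $\operatorname{Wr}$ is the ordinary Wronskian. Rescale so that $\operatorname{Wr}=\prod_{l=1}^N(x+z_l)$. Associate to $J$ the partition $\lambda=(i_j-j+1,\dots,i_2-1,i_1)$, whose size is $|\lambda|=\Sigma J-j(j-1)/2$.

By Karp and Purbhoo (2023, Theorem 1.3(ii) and (v)), the Plücker coordinate $c_J\prod_a i_a!$ is an eigenvalue of
$$\sum_{\substack{X\subset[N]\\|X|=|\lambda|}}\Big(\prod_{l\notin X}z_l\Big)\sum_{\pi\in\mathfrak S_X}\chi^\lambda(\pi)\,\pi$$
in a unitary representation of the symmetric group $\mathfrak S_N$. Here $\chi^\lambda$ is the irreducible character indexed by $\lambda$.

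Each inner sum is an orthogonal projection multiplied by
$$\frac{|\lambda|!}{\chi^\lambda(1)}=\frac{\prod_a i_a!}{\prod_{a<b}(i_b-i_a)}\le\prod_a i_a!.$$
Hence $|c_J|$ is at most the coefficient of $x^{|\lambda|}$ in $\prod_l(x+|z_l|)$. The claim follows. ∎

Let $G$ be the set of $t\in[0,L]$ for which some $v=v(t)\in\mathcal F$ has the following three properties:

- $t\in E_v$;
- $B_v(t)\ge L^3$;
- every zero of $b_v$ is at distance at least $e^t/(2n)$ from $e^t$.

Each zero excludes a set of measure at most $C/n$. With Lemma 4(ii), this gives $|G|\ge L-C\log L$. Differentiating the factorization of $b_{v(t)}$ shows that
$$|\vartheta^ib_{v(t)}(e^t)|\le Cn^{2i}\le e^{CL}\qquad(t\in G,\ i<m). \tag{15}$$

A *flat* is a subspace spanned by a subset of $\mathcal F$. For a flat $W$ with Euclidean orthonormal basis $u_1,\dots,u_j$, let $\operatorname{vol}_tW$ be the volume spanned by $b_{u_1},\dots,b_{u_j}$ in the norm $\|\cdot\|_t$. Set
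$$h_W(t)=\log\operatorname{vol}_tW+2L^2\dim W,\qquad h_{\{0\}}=0.$$

If $U$ is a flat, $v\in\mathcal F\setminus U$ and $W=U+\mathbb Rv$, then
$$h_W(t)-h_U(t)=2L^2+\log\frac{\min_{u\in U}\|b_{v-u}\|_t}{\operatorname{dist}(v,U)}.$$
This difference is nondecreasing in $t$. There are finitely many possible pairs $(v,U)$ for each $m$, so $\operatorname{dist}(v,U)\ge1/C$. Together with (12), this gives
$$L^2\le h_W(t)-h_U(t)\le3L^2+B_v(t)\qquad(t\ge0). \tag{16}$$

From now on, write $\mathcal E=\mathcal E_{1/2}$.

**Lemma 6 (Subspace growth).** *For every nonzero flat $W$ and every $y\ge0$,*
$$\mathcal Eh_W(y)-h_W(y)\ge\mathcal E\big[\mathbf 1_{\{t\in G,\ v(t)\in W\}}B_{v(t)}(t)\big](y)-CL.$$

*Proof.* Let $w$ be the Wronskian of $b_{u_1},\dots,b_{u_j}$ from Lemma 5. Passing to a $\|\cdot\|_t$-orthonormal basis $\phi_1,\dots,\phi_j$ of their span gives
$$|w(e^t)|=\operatorname{vol}_tW\cdot\big|\det(\vartheta^{a-1}\phi_b(e^t))\big|.$$
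Every entry of this determinant has modulus at most $e^{CL}$.

If $t\in G$ and $v=v(t)\in W$, choose $\phi_1=b_v/\|b_v\|_t$. By (15), the entries of the first column then have modulus at most $e^{CL-B_v(t)}$. Thus, for all $t\ge0$,
$$A_w(t)\le\log\operatorname{vol}_tW-\mathbf 1_{\{t\in G,\ v(t)\in W\}}B_{v(t)}(t)+CL.$$

On the other hand, Cauchy–Binet, Lemma 5 and Lemma 3 with $\alpha=1/2$ give
$$\log\operatorname{vol}_yW\le B_w^\#(y)+CL\le\mathcal EA_w(y)+CL.$$
Combining the last two displays proves the lemma. ∎

### E.4 Arbitrary interleaving

Consider complete flags of flats $\{0\}=W_0\subset W_1\subset\dots\subset W_k=V$, together with weights $\omega_1\ge\dots\ge\omega_k>0$. Put $\ell_i=h_{W_i}-h_{W_{i-1}}$ and $\omega_{k+1}=0$. Define

$$\Psi(y)=\min_{(W_i),\,\omega}\ \sum_{i=1}^k\big(\omega_i\,\mathcal E\ell_i(y)-\log\omega_i\big),\qquad0\le y\le L.$$

By (16) and Lemma 4(i), the minimizing weights stay in a compact subset of $(0,\infty)^k$, so $\Psi$ is Lipschitz. The same bounds give
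$$\Psi(0)\ge0,\qquad\Psi(L)\le k\log(CnL^2). \tag{17}$$
For the upper bound, take all weights equal to $1/(nL^2)$.

Fix a point $y\in(0,L)$ where $\Psi$ is differentiable. Since $(\mathcal Eh)'=\frac12(\mathcal Eh-h)$, every minimizer satisfies
$$\delta:=2\Psi'(y)=\sum_i\omega_i\big(\mathcal E\ell_i(y)-\ell_i(y)\big). \tag{18}$$
Each term is nonnegative because $\ell_i$ is nondecreasing. Optimality under a common rescaling of the weights gives $\sum_i\omega_i\mathcal E\ell_i(y)=k$. Hence $\omega_1\le k/L^2$.

Fix a minimizer. We claim that every $v\in\mathcal F\cap(W_j\setminus W_{j-1})$ satisfies
$$\omega_j\big(3L^2+B_v(y)\big)\ge1-\delta. \tag{19}$$

Let $i$ be the least index with $\omega_i=\omega_j$. For $i\le l\le j$, simultaneously replace $W_l$ by $W_{l-1}+\mathbb Rv$. This leaves $W_j$ unchanged. The objective depends on $W_l$ only through $(\omega_l-\omega_{l+1})\mathcal Eh_{W_l}$, so the new flag is also a minimizer.

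Let $\tilde\ell_i$ be its $i$-th increment. The weight $\omega_i$ can be increased without violating the ordering, so optimality gives $\omega_i\mathcal E\tilde\ell_i(y)\ge1$. By (18), $\omega_i\tilde\ell_i(y)\ge1-\delta$. Now (16) proves (19).

For $t\in G$ with $t\ge y$, we have $3L^2+B_{v(t)}(y)\le(1+3/L)B_{v(t)}(t)$. Multiply Lemma 6 for $W_l$ by $\omega_l-\omega_{l+1}$, sum over $l$, and use (19). Writing $p(y)=\mathcal E\mathbf 1_G(y)\in[0,1]$, we obtain
$$\delta\ge\frac{1-\delta}{1+3/L}\,p(y)-\frac CL.$$
Considering the cases $\delta\le1/2$ and $\delta>1/2$ separately gives $\delta\ge p(y)/2-C/L$. Thus $\Psi'\ge p/4-C/L$ almost everywhere.

Finally,
$$\int_0^Lp(y)\,dy=\int_G(1-e^{-t/2})\,dt\ge L-C\log L.$$
Together with (17), this gives
$$(m-1)\log n\ge L/4-C\log L.$$
Since $L=3\log\frac1{6\varepsilon}$ and $n=\max\{T,m\}$, Theorem 2(c) follows. ∎
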